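# State Masking over a Quantum Channel Beyond the Worst-State Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender knows in advance the i.i.d. classical states that select a quantum channel at each use, and must hide them from the receiver. For channels with a classical output, the zero-leakage capacity is at most the capacity of the worst state. We show that this bound fails for quantum outputs, with no pre-shared resources. For any prescribed integer ratios between the capacities of the states, we construct finite-dimensional channels whose classical and quantum zero-leakage capacities equal the *average* of those capacities, all up to additive constants that do not grow with the scale. This is the rate available when both parties know the states and nothing is hidden. The total leakage is exponentially small. We also construct two kinds of defects on an otherwise noiseless channel of output dimension $D$. When defects are sufficiently rare, the first has capacity at most $\varepsilon\log D$ and can be masked at rate $(1-\varepsilon)\log D$. The second has positive partial transpose and can be masked at a positive quantum rate. Consequently, the known regularized formulas, evaluated at zero leakage without taking a closure, do not give the masking capacity.

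## I. Introduction

Privacy requirements in communication may concern the channel as well as the message. A server may wish to deliver its results without disclosing which of its components are faulty, or when it is busy with another client. Merhav and Shamai [1] formalized this task as *state masking*. Alice has non-causal channel side information (CSI), as in the Gel'fand-Pinsker model [2], and must limit what Bob learns about the state sequence.

Without masking, side information can be very effective. For a memory with stuck cells [3] and for Gaussian interference [4], informing only the encoder is as good as informing both parties. Masking changes this. If Bob is to learn nothing about the states, every output must look as though it could have come from the worst state. The characterization in [1] therefore implies
$$
\text{zero-leakage capacity}\;\le\;\min_s\,(\text{capacity of state }s).\tag{1}
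$$
We call (1) the *worst-state bound*. It applies however unlikely the worst state is.

Quantum channels with CSI at the encoder were studied in [5, 6]. Pereg, Deppe, and Boche introduced masking for quantum messages [7] and for classical messages [8]. Without entanglement assistance they obtained regularized formulas, and in [8] a single-letter formula for measurement channels with classical CSI. At zero leakage, all of these formulas obey (1). In the related problem of quantum steganography [9, 10], Alice likewise conceals a good channel by making it imitate a worse one. It is natural to ask whether this price must be paid.

In this paper, we show that it need not be. We construct channels for which the minimum in (1) is replaced by the average, up to an additive constant, for both classical and quantum messages (Theorem 2 and Corollary 3). Bob's output is exactly the same for all state sequences whose total capacity exceeds a threshold. He learns only whether the threshold was met. We then construct two extreme examples with rare defects (Theorem 4). In the first, (1) is violated by almost the logarithm of the output dimension. In the second, the worst state has exactly zero quantum capacity, yet quantum information can be sent while masking it. To our knowledge, no violation of (1) was previously known. The results also show that the regularized formulas of [7, 8] are incorrect at zero leakage as stated, and that taking their closure can change the value by an arbitrarily large amount.

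The mechanism is that Pauli noise on one half of a maximally entangled pair has the same effect as the same noise on the other half. Alice places such pairs on the edges of a graph whose vertices are the channel uses. Every edge receives one dose of noise, and she chooses, according to the states, which endpoint receives it. She thereby moves noise between channel uses without changing the output. On an expander graph, the only obstruction to this exchange is a shortage of total capacity. The code spans the whole block, which is essential: blocks that mask every state sequence exactly are subject to (1).

The analysis borrows several tools. Small-bias Pauli noise and its purity estimate come from Ambainis and Smith [11], and purity bounds for tensor powers appear in [12]. The assignment of edges to endpoints is Hakimi's orientation argument [13]. Our defect with positive partial transpose (PPT) adapts the hiding of a key in bound entangled states [14], in particular the twisted swap of [15]. Unlocking such a key by giving the shield to the receiver is the idea behind superactivation [16].

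## II. Definitions and Related Work

### A. Notation, States, and Information Measures

All systems are finite-dimensional and logarithms are in base 2. We write $H$ for entropy, $I(A;B)$ for mutual information, $I(A\rangle B)$ for coherent information, and $h$ for binary entropy. For a channel $\mathcal P$ without a state, $\chi(\mathcal P)$ is its Holevo information. Its classical, quantum, and entanglement-assisted classical capacities are $\mathsf C(\mathcal P)$, $\mathsf Q(\mathcal P)$, and $\mathsf C_E(\mathcal P)$. We use their standard characterizations [17].

A channel is PPT if its Choi state has a positive partial transpose. Such a channel has $\mathsf Q=0$ [18].

### B. Quantum Channel

A *random-parameter channel* $\mathcal N$ consists of channels $\{\mathcal N^{(s)}_{A\to B}\}_{s\in\mathcal S}$ and a strictly positive distribution $q$ on the finite set $\mathcal S$. The states $S_1,\dots,S_n$ are i.i.d. according to $q$. Given $s^n$, the input undergoes
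$$
\mathcal N^{(s^n)}=\mathcal N^{(s_1)}\otimes\cdots\otimes\mathcal N^{(s_n)}.
$$
This is the case $E\equiv E_0\equiv C\equiv S$ of the model in [8]. We call $\mathcal N$ a *measurement channel* if all outputs of all the $\mathcal N^{(s)}$ are diagonal in one basis.

In our constructions, the output consists of several equal registers, called *ports*. We also refer to a channel use as a *site*.

### C. Coding

**Definition 1.** A masking code consists of a message system $M$ of dimension $2^{nR}$, encoding channels $\mathcal F^{(s^n)}_{M\to A^n}$, and a decoding channel that does not depend on $s^n$. Its *total leakage* is $I(S^n;B^n)$.

For a classical code, the message is uniform and the error is the probability of incorrect decoding. For a quantum code, the error is the trace distance between the message and the decoded state, and both error and leakage are maximized over message states.

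The capacity-leakage functions $\mathbb C_{\rm Cl}(\mathcal N,L)$ and $\mathbb C_{\rm Q}(\mathcal N,L)$ are the suprema of the rates achievable with vanishing error and total leakage at most $nL+o(n)$.

These are the definitions of [7, 8]. The leakage in [8] also includes Alice's observation $V$ of the states. Here $V=S^n$ is optimal, since the encoder may prepare mixed states. We write $\mathbb C_{\rm both}(\mathcal N)$ for the classical capacity when Bob is also given $S^n$ and there is no masking requirement.

Our codes satisfy a much stronger condition than Definition 1 requires.

**Definition 2.** A code *masks the set* $\mathcal G\subseteq\mathcal S^n$ *exactly* if $\mathcal N^{(s^n)}\circ\mathcal F^{(s^n)}$ is one fixed channel for all $s^n\in\mathcal G$, and outputs the maximally mixed state for all $s^n\notin\mathcal G$.

The output of such a code depends on $s^n$ only through the indicator of $\mathcal G$. Hence
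$$
I(S^n;B^n)\le h\big(\Pr(S^n\notin\mathcal G)\big).\tag{2}
$$
This holds for any distribution of $S^n$, even if Bob is given the classical message or a purification of the quantum message.

### D. Related Work

Define
$$
\mathsf F_{\rm Cl}(\mathcal N)=\sup_n\frac1n\sup\big\{I(X;B^n)-I(X;V)\;:\;I(S^nV;XB^n)=0\big\},
$$
where the inner supremum is over classical Markov chains $S^n-V-X$ and input states $\varphi^x_{A^n}$. At $L=0$, part 1 of Theorem 3 and of Corollary 4 in [8] state that $\mathbb C_{\rm Cl}(\mathcal N,0)=\mathsf F_{\rm Cl}(\mathcal N)$.

Similarly, the regularized formula of [7] for quantum messages is, at $L=0$, at most
$$
\mathsf F_{\rm Q}(\mathcal N)=\sup_n\frac1n\sup\big\{I(\bar A\rangle B^n)\;:\;I(S^n;\bar AB^n)=0\big\}.
$$
Here $\bar A$ is a reference system, and the inner supremum is over input states $\rho^{s^n}_{\bar AA^n}$.

## III. Main Results

We first record the bounds against which our results should be compared.

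**Proposition 1.** For every random-parameter channel $\mathcal N$:

1) $\mathsf F_{\rm Cl}(\mathcal N)\le\min_s\mathsf C(\mathcal N^{(s)})$ and $\mathsf F_{\rm Q}(\mathcal N)\le\min_s\mathsf Q(\mathcal N^{(s)})$.

2) $\mathbb C_{\rm Cl}(\mathcal N,0)\le\min_s\mathsf C_E(\mathcal N^{(s)})$.

3) If $\mathcal N$ is a measurement channel, then $\mathbb C_{\rm Cl}(\mathcal N,0)\le\min_s\mathsf C(\mathcal N^{(s)})$.

The proof is given in Appendix B. Part 3 is implicit in [1, 8]. Our main theorem follows.

**Theorem 2.** Let $(c_s)_{s\in\mathcal S}$ be nonnegative integers with $c=\max_sc_s\ge1$, and let $\varepsilon\in(0,1]$. There is a constant $g=g(c,\varepsilon)$ such that, for every integer $\ell\ge1$, there are channels $\{\mathcal N^{(s)}\}$ with $O(c\ell)$ output qubits and the following properties.

1) For all sufficiently large $n$ and every integer $K\le cn$ with $K\ell>gn$, there is a quantum code for $K\ell-gn$ qubits that masks the set
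$$
\mathcal G_K=\Big\{s^n:\sum_{i=1}^nc_{s_i}\ge K\Big\}
$$
exactly. Its error is at most $2^{1-n}$ for every $s^n\in\mathcal G_K$.

2) For every $n$ and every $s^n$,
$$
\chi\big(\mathcal N^{(s^n)}\big)\le\sum_{i=1}^n(c_{s_i}\ell+\varepsilon).
$$

Neither the channels nor the codes depend on $q$. By part 2, for large $\ell$ the set $\mathcal G_K$ is essentially the set of all state sequences over which the message could be delivered, even to an informed receiver.

**Corollary 3.** Take the channels of Theorem 2 and any strictly positive $q$. Let $\bar c=\sum_sq(s)c_s$.

1) The capacities of the individual states satisfy
$$
c_s\ell-g\le\mathsf Q(\mathcal N^{(s)})\le\mathsf C(\mathcal N^{(s)})\le c_s\ell+\varepsilon .
$$

2) The masking capacities satisfy
$$
\bar c\,\ell-g\le\mathbb C_{\rm Q}(\mathcal N,0)\le\mathbb C_{\rm Cl}(\mathcal N,0)\le\mathbb C_{\rm both}(\mathcal N)\le\bar c\,\ell+\varepsilon .
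$$
Every positive rate below $\bar c\ell-g$ is achieved with exponentially small error and total leakage.

3) Both $\mathsf F_{\rm Cl}(\mathcal N)$ and $\mathsf F_{\rm Q}(\mathcal N)$ are at most $\ell\min_sc_s+\varepsilon$. If the $c_s$ are not all equal, they fall short of the zero-leakage capacities by an amount that grows linearly in $\ell$.

Theorem 2 and Corollary 3 are proved in Appendix C.

**Example 1.** Let $c_0=1$, $c_1=0$, and $q(1)=p$, for any $p\in(0,1)$. State 0 carries about $\ell$ qubits, while state 1 carries at most $\varepsilon$ bits. Alice can send $(1-p)\ell-g$ qubits per use, and Bob cannot tell which uses were in state 1. A measurement channel with the same state capacities would have zero-leakage capacity at most $\varepsilon$.

One cannot take $\varepsilon=0$. A channel with $\mathsf C=0$ is constant and has $\mathsf C_E=0$, so Proposition 1 forces a zero rate. This is what happens for the projection channel in [8, Example 3].

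Next, we consider a noiseless channel that is occasionally defective. By *noiseless* we mean that the input is $B\otimes A'$ and the channel discards $A'$.

**Theorem 4.** Let $\mathcal S=\{0,1\}$ and $q(1)=p$.

1) For every $\varepsilon\in(0,1)$, there are a noiseless $\mathcal N^{(0)}$ and a channel $\mathcal N^{(1)}$, with output dimension $D\geq 2$, such that for all sufficiently small $p>0$,
$$
\mathsf F_{\rm Cl}(\mathcal N)\le\mathsf C(\mathcal N^{(1)})\le\varepsilon\log D,\qquad \mathbb C_{\rm Cl}(\mathcal N,0)\ge(1-\varepsilon)\log D .
$$

2) There are a noiseless $\mathcal N^{(0)}$ and a PPT channel $\mathcal N^{(1)}$ such that for all sufficiently small $p>0$,
$$
\mathsf F_{\rm Q}(\mathcal N)=\mathsf Q(\mathcal N^{(1)})=0,\qquad\mathbb C_{\rm Q}(\mathcal N,0)>0 .
$$

In both cases the lower bound is obtained with exponentially small total leakage.

The proof is given in Appendix D.

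**Remark 1.** The converse arguments in [7, 8] produce auxiliary systems whose leakage rate tends to zero but need not equal zero. Our results do not contradict the statements obtained by taking the closure of the regularized regions. They show that the limits $L\to0$ and $n\to\infty$ cannot be exchanged. For one fixed channel, the zero-leakage formula at every blocklength stays far below the capacity.

**Remark 2.** Parts 2 and 3 of Proposition 1 have the same proof, except for the last step. If the other outputs are classical, they act as a classical auxiliary variable for the output at hand. If they are quantum, they can act as entanglement assistance. Our codes arrange for the sites to assist one another in this way, without revealing which sites give the assistance and which receive it.

## IV. Summary and Concluding Remarks

We considered masking a classical state sequence from the receiver of a quantum channel. With classical outputs, zero leakage reduces every channel use to at most the capacity of the worst state. With quantum outputs, entanglement across channel uses can pool their capacities while leaving the output unchanged. For the channels of Theorem 2, masking then costs only an additive constant. The worst-state bound holds in general only after its right-hand side is enlarged, for instance to the entanglement-assisted capacity.

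Our channels are designed for this purpose. Each has a control input with which Alice chooses the ports that are spared from noise, while the state determines how many she may spare. We do not know whether the effect occurs for simpler families, such as depolarizing channels with a random noise level. It also remains open whether part 2 of Theorem 4 holds for every $p<1$, or with an entanglement-breaking defect.

## Appendix A: Information Theoretic Tools

### 1. Pauli Noise

For $e=(x,z)\in\mathbb F_2^{2N}$, let $W_e=\mathsf X^x\mathsf Z^z$ act on $N$ qubits. *Noise $\nu$* is the channel that applies $W_e$ with probability $\nu(e)$. Such channels commute, and composing them convolves the distributions.

Noise $\nu$ multiplies $W_\xi$ by
$$
\hat\nu(\xi)=\sum_e\nu(e)(-1)^{[\xi,e]},
$$
where $[\cdot,\cdot]$ is the symplectic form. The *bias* of $\nu$ is $\max_{\xi\ne0}|\hat\nu(\xi)|$. Every state $\rho$ satisfies
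$$
\sum_\xi|\operatorname{Tr}(\rho W_\xi)|^2=2^N\operatorname{Tr}\rho^2 .\tag{A1}
$$

Let $\Phi_0$ be the standard maximally entangled state of two $N$-qubit registers, and let $\Phi_e$ result from applying $W_e$ to one of them. The $\Phi_e$ form the Bell basis, and
$$
(W_e\otimes W_{e'})\,\Phi_0\,(W_e\otimes W_{e'})^\dagger=\Phi_{e+e'}.\tag{A2}
$$

The next lemma is the standard dual-BCH construction of small-bias distributions.

**Lemma 5.** Let $m,t$ be positive integers with $2N\le mt$. There is a map from a uniform $m$-bit seed to $\mathbb F_2^{2N}$ whose output has bias at most $(2t-2)2^{-m/2}$.

*Proof.* Map $y\in\mathbb F_{2^m}$ to the first $2N$ bits of $(y,y^3,\dots,y^{2t-1})$. A nonzero linear functional of the output equals $\operatorname{tr}f(y)$, where $\operatorname{tr}$ is the field trace and $f$ has odd degree at most $2t-1$. For polynomials of odd degree, Weil's bound [19, Theorem 5.38] gives $|\sum_y(-1)^{\operatorname{tr}f(y)}|\le(\deg f-1)2^{m/2}$. ∎

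### 2. Stabilizer Codes from Lists

The following is a form of random stabilizer hashing [20, 21].

**Lemma 6.** Suppose that $N$ qubits suffer a random Pauli error $E$, and the receiver obtains classical side information $Y$, where $(E,Y)$ does not depend on the input. Suppose there are lists $\mathcal L(y)$ of size at most $2^b$ with $\Pr(E\notin\mathcal L(Y))\le\eta$. Then, for each integer $0\le m\le N$, there is a code for $N-m$ qubits whose decoder identifies and reverses $E$, except with probability at most $\eta+2^{b-m}$.

*Proof.* Choose the stabilizer to be a uniformly random $m$-dimensional isotropic subspace of $\mathbb F_2^{2N}$. The symplectic group is transitive on nonzero vectors. Hence a fixed nonzero vector has zero syndrome with probability $(2^{2N-m}-1)/(2^{2N}-1)\le2^{-m}$.

The receiver measures the syndrome and looks for a unique matching element of $\mathcal L(Y)$. By the union bound, the average failure probability is at most $\eta+2^{b-m}$. Some stabilizer does at least as well as the average. ∎

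### 3. Expansion

For a vertex set $T$, let $e(T)$ count the edges inside $T$, and let $e(T,T^c)$ count the edges leaving it.

**Lemma 7** (see [22]). There is an absolute constant $\gamma\in(0,1]$ such that, for all sufficiently large $n$, some 4-regular graph on $n$ vertices satisfies $e(T,T^c)\ge\gamma\min(|T|,|T^c|)$ for all $T$.

For rare defects we use the usual small-set expansion of a random partition.

**Lemma 8.** Let $\Delta\ge3$ and $k\ge2$. There is $\alpha>0$ with the following property. If $k$ divides $n$, then the ports of $n$ sites, each with $\Delta$ ports, can be partitioned into groups of size $k$ so that for every set $T$ of at most $\alpha n$ sites:

1) $T$ meets at least $(\Delta-2)|T|$ groups.

2) One can mark $\Delta-2$ ports at every site of $T$, with at most one marked port in each group.

*Proof.* Choose the partition uniformly at random. Fix $T$ of size $t\le n/2$ and reveal the groups of its ports one at a time. Each port falls in a previously seen group with conditional probability at most
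$$
\frac{k\Delta t}{\Delta n-\Delta t}\le\frac{2kt}{n}.
$$
Property 1 fails for $T$ only if this happens at least $2t$ times. Thus the probability that it fails for some $T$ is at most
$$
\sum_{1\le t\le\alpha n}\Big(\frac{\mathrm en}{t}\Big)^t2^{\Delta t}\Big(\frac{2kt}{n}\Big)^{2t}\le\sum_{t\ge1}\big(4\mathrm e\,2^\Delta k^2\alpha\big)^t ,
$$
which is less than 1 for small $\alpha$.

Given property 1, Hall's theorem assigns $\Delta-2$ groups to each site of $T$, each meeting that site, with no group assigned twice. Mark one port of the site in each assigned group. ∎

## Appendix B: Proof of Proposition 1

### Part 1

Fix $s$. If $I(S^nV;XB^n)=0$, then $\rho_{XB^n}$ equals its conditional version given $S^n=(s,\dots,s)$. It is therefore an output ensemble of $(\mathcal N^{(s)})^{\otimes n}$, and $I(X;B^n)\le n\mathsf C(\mathcal N^{(s)})$. The same argument gives $I(\bar A\rangle B^n)\le n\mathsf Q(\mathcal N^{(s)})$ whenever $I(S^n;\bar AB^n)=0$.

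### Parts 2 and 3

Consider classical codes of rate $R$ with vanishing error and total leakage $o(n)$. Fano's inequality gives $H(M|B^n)=o(n)$. Hence, by the chain rule,
$$
nR\le\sum_{i=1}^nI(MB^{i-1};B_i)+o(n).\tag{B1}
$$
Since the $S_i$ are independent and $M$ is classical,
$$
\sum_{i=1}^nI(S_i;MB^i)\le I(S^n;MB^n)\le I(S^n;B^n)+H(M|B^n)=o(n).
$$

Fix $s$. Since $q(s)>0$, Pinsker's inequality shows that the trace distance between $\rho_{MB^i}$ and its conditional version given $S_i=s$ tends to zero on average over $i$. By the Alicki-Fannes-Winter inequality [23], $I(MB^{i-1};B_i)$ has a modulus of continuity that depends only on the dimension of $B$. We may therefore evaluate the $i$th term of (B1) conditionally on $S_i=s$, at a total cost of $o(n)$.

The conditional state is an output of $\mathrm{id}\otimes\mathcal N^{(s)}$, so each term is at most $\mathsf C_E(\mathcal N^{(s)})$. For a measurement channel, $MB^{i-1}$ is classical, so each term is at most $\chi(\mathcal N^{(s)})\le\mathsf C(\mathcal N^{(s)})$. ∎

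## Appendix C: Proof of Theorem 2 and Corollary 3

### 1. Channel Construction

Let $d=2^\ell$, and take $\gamma$ from Lemma 7. Set
$$
r=2\lceil 2c/\gamma\rceil,\qquad P=2r+c,\qquad \eta=\tfrac12\varepsilon5^{-P},\qquad a=\lceil\log(16P^2/\eta)\rceil,\qquad g=a+3r+2 .
$$
None of these depends on $\ell$. Also, $r\ge c$ and $P=O(c)$.

A site has $P$ ports of $\ell$ qubits each. We call $2r$ of them *link ports* and the other $c$ *data ports*. Lemma 5 provides two noise distributions.

- With $(m,t)=(\ell,2)$, we obtain a distribution $\nu$ on one port, generated by an $\ell$-bit seed.
- With $(m,t)=(r\ell+a,2P)$, we obtain a distribution $\kappa$ on all $P$ ports jointly, generated by an $(r\ell+a)$-bit seed.

For nonzero arguments they satisfy
$$
\hat\nu(\xi)^2\le4/d,\qquad\hat\kappa(\xi)^2\le\eta\,d^{-r}.\tag{C1}
$$

The input consists of the $P$ ports and a control register whose basis states are the orderings of the ports. The channel $\mathcal N^{(s)}$ acts as follows.

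(i) It measures and discards the control register.

(ii) It spares the first $r+c_s$ ports in the resulting order, and applies independent noise $\nu$ to each of the others.

(iii) It applies noise $\kappa$ and outputs the ports in their original positions.

### 2. Direct Part

#### Code Construction

Replace each edge of the graph in Lemma 7 by $r/2$ parallel edges. This gives a $2r$-regular multigraph on the $n$ sites, with $rn$ edges, such that
$$
e(T,T^c)\ge2c\min(|T|,|T^c|)\quad\text{for all }T.\tag{C2}
$$
Identify the ends of the edges with the link ports.

Fix integers $k_i\in[0,c]$ with $\sum_ik_i=K$, and call $k_i$ of the data ports at site $i$ *active*. The $K\ell$ active qubits will carry a stabilizer code with $gn$ generators, chosen below. None of these choices depends on $s^n$.

#### Encoding

Let $s^n\in\mathcal G_K$. We claim that every edge can be assigned to one of its endpoints so that site $i$ receives at most
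$$
b_i=r+c_{s_i}-k_i\ge0
$$
edges. By Hall's theorem, it suffices to show that $e(T)\le\sum_{i\in T}b_i$ for every set $T$ of sites.

We have $\sum_{i\in T}(k_i-c_{s_i})\le c|T|$. Since $s^n\in\mathcal G_K$, we also have
$$
\sum_{i\in T}(k_i-c_{s_i})\le\sum_{i\notin T}(c_{s_i}-k_i)\le c|T^c|.
$$
Together with (C2), these give
$$
e(T)=r|T|-\tfrac12e(T,T^c)\le r|T|-c\min(|T|,|T^c|)\le\sum_{i\in T}b_i ,
$$
which proves the claim.

Alice encodes as follows.

(i) She places the stabilizer codeword on the active ports, the state $\Phi_0$ on the two ends of each edge, and the maximally mixed state on the inactive data ports.

(ii) At site $i$, she puts first in the order the active ports and the link ports of the edges assigned to $i$. There are at most $k_i+b_i=r+c_{s_i}$ of them, so the channel spares them all.

(iii) She applies noise $\nu$ herself to every other port that the channel will spare.

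If $s^n\notin\mathcal G_K$, she sends maximally mixed states, and the output is maximally mixed.

#### Analysis of Leakage

Let $s^n\in\mathcal G_K$. No active port receives noise $\nu$, and each edge receives it at exactly one end. By (A2), it does not matter which end. The inactive ports stay maximally mixed and uncorrelated with everything else. Finally, noise $\kappa$ is applied at every site regardless of its state.

The map from the message to $B^n$ is therefore the same for all $s^n\in\mathcal G_K$, and the code masks $\mathcal G_K$ exactly.

#### Decoding and Analysis of Error

Let $s^n\in\mathcal G_K$. Bob measures every edge in the Bell basis. For an edge $f$ joining sites $i$ and $j$, he obtains
$$
Y_f=Z_f+E_{i,f}+E_{j,f}.
$$
Here $Z_f\sim\nu$, the variable $E_i\sim\kappa$ is the joint error at site $i$, and $E_{i,f}$ is its component on the port of $f$. All the $Z_f$ and $E_i$ are independent. The error on the active ports is a function of $(E_i)_i$.

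Let $\Omega$ be the set of joint values of all the seeds, so that
$$
|\Omega|=d^{rn}\,(2^ad^r)^n=2^{an}d^{2rn}.
$$
Let $\Omega(y)$ be the set of seed values that produce $Y=y$, and let $p_Y$ be the distribution of $Y$. This variable takes values in a group of size $d^{2rn}$. By Parseval's identity,
$$
\mathbb E|\Omega(Y)|=|\Omega|\sum_yp_Y(y)^2=2^{an}\sum_\xi\hat p_Y(\xi)^2 .
$$

Suppose $\xi=(\xi_f)_f$ is nonzero exactly on the edge set $F$, and let $T$ be the set of endpoints of $F$. Then $\hat p_Y(\xi)$ is a product of one nontrivial Fourier coefficient of $\nu$ for each edge of $F$ and one of $\kappa$ for each site of $T$. Regularity gives $|F|\le r|T|$. Hence, by (C1),
$$
\hat p_Y(\xi)^2\le(4/d)^{|F|}d^{-r|T|}\le(4/d^2)^{|F|}.
$$
There are at most $d^{2|F|}$ such $\xi$ for each $F$. Therefore
$$
\mathbb E|\Omega(Y)|\le2^{an}\sum_F4^{|F|}=2^{an}5^{rn}\le2^{(a+3r)n}.
$$

By Markov's inequality, $|\Omega(Y)|\le2^{(a+3r+1)n}$ except with probability at most $2^{-n}$. When this bound holds, let Bob's list consist of the active-port errors produced by the seeds in $\Omega(Y)$. It then contains the true error. Otherwise, let the list be empty.

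Lemma 6 with $m=gn$ now gives a code for $K\ell-gn$ qubits with error at most $2^{-n}+2^{-n}$. This proves part 1 of the theorem.

### 3. Converse Part

We show that every output $\sigma$ of $\mathcal N^{(s^n)}$ satisfies
$$
H(\sigma)\ge nP\ell-\sum_{i=1}^n(c_{s_i}\ell+\varepsilon).\tag{C3}
$$
This implies part 2, since the output has $nP\ell$ qubits.

By concavity of entropy, we may fix the values of the control registers. The channel is then Pauli noise, with eigenvalues $\lambda(\xi)$, acting on an arbitrary state $\rho$ of the $nP$ ports. By (A1),
$$
d^{nP}\operatorname{Tr}\sigma^2=\sum_\xi\lambda(\xi)^2\,|\operatorname{Tr}(\rho W_\xi)|^2 .
$$

Group the terms by the set $J$ of ports on which $\xi$ is nonzero. Applying (A1) to the marginal $\rho_J$ shows that, within one group, the factors $|\operatorname{Tr}(\rho W_\xi)|^2$ sum to at most $d^{|J|}$. By (C1), $\lambda(\xi)^2$ is bounded by a factor $4/d$ for each unspared port in $J$, times a factor $\eta d^{-r}$ for each site that meets $J$.

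The sum over $J$ factorizes over the sites, giving
$$
d^{nP}\operatorname{Tr}\sigma^2\le\prod_{i=1}^n\Big[1+\eta d^{-r}(1+d)^{r+c_{s_i}}5^{P-r-c_{s_i}}\Big]\le\prod_{i=1}^n\Big[1+\frac\varepsilon2d^{c_{s_i}}\Big]\le\prod_{i=1}^n2^\varepsilon d^{c_{s_i}} .
$$
Since $H(\sigma)\ge-\log\operatorname{Tr}\sigma^2$, (C3) follows. This completes the proof of Theorem 2. ∎

### 4. Proof of Corollary 3

For part 1, apply Theorem 2 to the constant sequence $(s,\dots,s)$ with $K=c_sn$. The lower bound is trivial if $c_s\ell\le g$.

For the lower bound in part 2, assume $\bar c\ell>g$, and take $K=\lfloor n(\bar c-\delta)\rfloor$ for a small $\delta>0$. Hoeffding's inequality gives
$$
\Pr(S^n\notin\mathcal G_K)\le\exp(-2n\delta^2/c^2).
$$
The error is thus exponentially small, and so is the total leakage by (2). A quantum code restricted to basis states is a classical code, which gives $\mathbb C_{\rm Q}\le\mathbb C_{\rm Cl}$.

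For the upper bound, part 2 of Theorem 2 shows that any classical code with an informed receiver satisfies
$$
I(M;B^nS^n)=I(M;B^n|S^n)\le n(\bar c\ell+\varepsilon).
$$
Fano's inequality completes the argument.

Part 3 follows from part 1 and Proposition 1. ∎

## Appendix D: Proof of Theorem 4

In both parts we use the partition of Lemma 8. We take $p<\alpha$, and let $\mathcal G$ be the set of state sequences with at most $\alpha n$ defective sites. Then $\Pr(S^n\notin\mathcal G)$ is exponentially small. By (2), it suffices to construct reliable codes that mask $\mathcal G$ exactly.

All the channels below map the maximally mixed input to the maximally mixed output. Alice sends this input when $s^n\notin\mathcal G$. She also sends it on the fewer than $k$ leftover sites if the group size $k$ does not divide $n$. We may thus assume that $k$ divides $n$.

### Part 1

#### Channel Construction

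Let $\Delta=\lceil3/\varepsilon\rceil$ and $d=\Delta k$, with $k\ge2$ so large that $\log(\mathrm e(\Delta+1))<\varepsilon\log d$.

Let $\Pi_k$ be the projector onto the symmetric subspace $\mathrm{Sym}^k(\mathbb C^d)$, whose dimension is $D_k=\binom{d+k-1}{k}$. For a Haar-random pure density operator $\psi$, we have [24]
$$
\omega:=\int\psi^{\otimes k}\,d\psi=\Pi_k/D_k .
$$
On $\mathrm{Sym}^{k-1}(\mathbb C^d)$, define the state-estimation channel
$$
\mathcal M(\rho)=D_{k-1}\int\operatorname{Tr}\big(\rho\,\bar\psi^{\otimes(k-1)}\big)\,\psi\,d\psi ,
$$
where the bar denotes complex conjugation. It is entanglement-breaking and has the following properties.

(a) Applying $\bar U^{\otimes(k-1)}$ to the input applies $U$ to the output, by Haar invariance.

(b) Let $\Psi$ be the maximally entangled state of two copies of $\mathrm{Sym}^{k-1}(\mathbb C^d)$, defined in a real basis. Then $(\mathcal M\otimes\mathrm{id})(\Psi)=\int\psi\otimes\psi^{\otimes(k-1)}d\psi=\omega$.

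(c) Every output has entropy at least $(1-1/\Delta)\log d$.

To prove (c), write $\Pi_k=\frac1k(\mathbb 1+\sum_{j\ge2}F_{1j})(\mathbb 1\otimes\Pi_{k-1})$, where $F_{1j}$ swaps factors 1 and $j$. Since $D_{k-1}/D_k=k/(d+k-1)$, we obtain
$$
\mathcal M(\rho)=\frac{\mathbb 1+(k-1)\bar\rho_1}{d+k-1},
$$
where $\rho_1$ is the one-particle marginal. This contains the maximally mixed state with weight $d/(d+k-1)\ge1-1/\Delta$, and (c) follows by concavity.

A site has $\Delta$ output ports of dimension $d$, so $D=d^\Delta$. The input of each port is $\mathbb C^d\otimes\mathrm{Sym}^{k-1}(\mathbb C^d)$. A spared port outputs the first factor. An unspared port discards the first factor and applies $\mathcal M$ to the second.

The channel $\mathcal N^{(0)}$ spares every port. The channel $\mathcal N^{(1)}$ spares only two ports, named by a control register that it measures. Both channels discard the control register.

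#### Direct Part

Partition the ports into groups of size $k$ by Lemma 8. Each group will carry a state $U\omega U^\dagger$, where $U$ is a tensor product of $k$ Heisenberg-Weyl operators selected by the codeword.

The uniform ensemble of these states has a maximally mixed average. Since $D_k\le(\mathrm e(\Delta+1))^k$, its Holevo information is
$$
k\log d-\log D_k>(1-\varepsilon)k\log d .
$$
The Holevo-Schumacher-Westmoreland theorem [17], applied to the $n\Delta/k$ groups, gives reliable codes of rate $(1-\varepsilon)\log D$.

It remains to produce these outputs for every $s^n\in\mathcal G$. Mark ports at the defective sites as in Lemma 8, and spare the two unmarked ports at each of them.

- In a group with no marked port, Alice prepares $U\omega U^\dagger$ directly.
- In a group with one marked port, she sends half of $\Psi$ into $\mathcal M$ at that port. She sends the other half, viewed as $k-1$ qudits, through the remaining ports. By (b) the output is $\omega$, and by (a) she can implement $U$.

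The output is the same in both cases, so the code masks $\mathcal G$ exactly.

#### Converse Part

Minimum output entropy is additive when one factor is entanglement-breaking [25]. For fixed control values, (c) therefore shows that every output of $(\mathcal N^{(1)})^{\otimes n}$ has entropy at least
$$
n(\Delta-2)(1-1/\Delta)\log d\ge n(1-\varepsilon)\log D .
$$
Concavity extends this to all inputs. Hence $\mathsf C(\mathcal N^{(1)})\le\varepsilon\log D$, and Proposition 1 bounds $\mathsf F_{\rm Cl}$.

### Part 2

#### Channel Construction

Let $\ell$ be a sufficiently large even integer, $d=2^\ell$, and $\Delta=\ell^2$. A site has one data port and $\Delta$ link ports, each of $\ell$ qubits.

Let $f(x)=x_1x_2+\dots+x_{\ell-1}x_\ell$ on $\mathbb F_2^\ell$. This function is bent, that is,
$$
\Big|\sum_x(-1)^{f(x)+x\cdot z}\Big|=\sqrt d\quad\text{for all }z.\tag{D1}
$$
On the errors $(x,z)$ of one port, let $\delta_0$ be the point mass at zero, and define
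$$
u=d^{-2},\qquad u_0=d^{-1}\mathbf 1[x=0],\qquad w=d^{-2}\,\mathbf 1[x\ne0]\,(-1)^{x\cdot z+f(x)} .
$$
Then
$$
\nu=\tfrac12(u_0+u+w),\qquad\mu=\tfrac78\delta_0+\tfrac18u
$$
are probability distributions.

Identify $\mathbb F_2^\ell$ with $\mathbb F_d$, and attach a distinct field element $\lambda_j$ to each port $j$. The *key noise* chooses a uniformly random polynomial $\theta$ of degree at most 8 over $\mathbb F_d$, and applies $\mathsf Z^{\theta(\lambda_j)}$ to port $j$. Any nine of the values $\theta(\lambda_j)$ are independent and uniform.

The channel $\mathcal N^{(1)}$ acts as follows.

(i) It measures and discards a control register, which names two link ports.

(ii) It applies independent noise $\nu$ to each of the other $\Delta-2$ link ports.

(iii) It applies independent noise $\mu$ to each of the $\Delta+1$ ports, and then the key noise.

The channel $\mathcal N^{(0)}$ discards the control register and outputs the ports unchanged.

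#### Direct Part

*Encoding and leakage.* Apply Lemma 8 with $k=2$ to the link ports. The groups are the edges of a multigraph on the sites. Alice places $\Phi_0$ on each edge and a stabilizer codeword on the $n$ data ports.

Given $s^n\in\mathcal G$, she marks ports at the defective sites as in the lemma, and names the two unmarked link ports at each of them. She applies noise $\nu$ herself to one end of every edge that has no marked port. At the noiseless sites she performs step (iii) herself.

Every edge then receives $\nu$ exactly once, and every site undergoes step (iii). By (A2), the code masks $\mathcal G$ exactly.

*Information on the keys.* Bob measures each edge in the Bell basis. His outcome is the sum of the key errors at its two ends and an independent error with distribution
$$
\tau=\nu*\mu*\mu=\tfrac{49}{64}\nu+\tfrac{15}{64}u .
$$
For $x\ne0$, the value $\tau(x,z)$ is $d^{-2}$ if $x\cdot z=f(x)$, and is less than $d^{-2}/4$ otherwise.

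Let $\tau'$ be the shift of $\tau$ by $(0,\zeta)$, with $\zeta\ne0$. The two values are exchanged at the $d^2/2$ points where $x\cdot\zeta=1$. Hence the Bhattacharyya coefficient satisfies
$$
\sum\sqrt{\tau\tau'}=1-\tfrac12\sum\big(\sqrt\tau-\sqrt{\tau'}\big)^2\le\tfrac{15}{16}.
$$

Set $t=110\ell+8$. Suppose Bob knows the keys at the far ends of $t$ edges leaving a site. Two distinct keys agree on at most eight ports. Since $(15/16)^{11}<1/2$, the Bhattacharyya and union bounds show that maximum-likelihood decoding of that site's key fails with probability at most
$$
d^9(15/16)^{t-8}\le1/d .\tag{D2}
$$

*Construction of the list.* For large $n$, property 1 of Lemma 8 implies that each site has at most two loops, and that two sites share at most four edges. Every site thus has at least $(\Delta-4)/4$ distinct neighbors.

Select each site independently with probability $1/100$. Let $\mathcal U$ consist of the selected sites and the sites with fewer than $t$ selected neighbors. Since $\Delta=\ell^2$ and $t=O(\ell)$, a site is of the second kind with probability at most $1/100$ when $\ell$ is large. We can therefore fix $\mathcal U$ with $|\mathcal U|\le n/50$ such that every site outside $\mathcal U$ has at least $t$ neighbors in $\mathcal U$.

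Bob runs through all guesses for the keys on $\mathcal U$, of which there are at most $d^{9n/50}$. For each guess, he decodes every other key from $t$ fixed edges into $\mathcal U$. This gives a prediction of the error on each data port. His list contains every error that differs from one of these predictions on at most $n/6$ ports. Its size is at most
$$
d^{9n/50}\,2^n\,d^{n/3}\le2^{n(1+0.52\ell)} .
$$

*Analysis of error.* Condition on all the keys, and consider the correct guess. The prediction at a site can be wrong only if its key is decoded incorrectly, or if noise $\mu$ acts nontrivially on its data port. These events are independent across sites, because different sites use disjoint edges. By (D2), each site fails with probability at most $1/d+1/8\le1/7$.

By Hoeffding's inequality, the true error is in the list except with exponentially small probability. Lemma 6, with $m=\lceil n(2+0.52\ell)\rceil$, gives reliable codes of rate tending to $0.48\ell-2$. This is positive for large $\ell$.

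#### Converse Part

We show that $\mathcal N^{(1)}$ is PPT. Since the control register is measured, it suffices to do so for each fixed control value.

On one port, the partial transpose of $\Phi_0$ is the swap operator divided by $d$. The swap has eigenvalue $(-1)^{x\cdot z}$ on $\Phi_{(x,z)}$. So this partial transpose equals $\sum_e\Gamma(e)\Phi_e$, where
$$
\Gamma(x,z)=d^{-1}(-1)^{x\cdot z}.
$$
It follows that Pauli noise with distribution $\pi$ on the $\Delta+1$ ports is PPT if and only if $\Gamma^{\otimes(\Delta+1)}*\pi\ge0$ pointwise.

Summing over the $z$-coordinate in each convolution gives
$$
\Gamma*u=u,\qquad\Gamma*u_0=u_0,\qquad(\Gamma*w)(x,z)=d^{-2}\,\mathbf 1[x=0]\sum_{x'\ne0}(-1)^{x'\cdot z+f(x')} .
$$
By (D1), $|\Gamma*w|\le(2/\sqrt d)\,u_0$.

Before the key noise, the errors on the ports are independent. For each port $j$, write the convolution of $\Gamma$ with its error distribution as $a_j+b_j$, as follows.

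- The $\Delta-2$ unspared link ports have distribution $\nu*\mu$. Take $a_j=\frac7{16}u_0+\frac9{16}u$ and $b_j=\frac7{16}\Gamma*w$. Then $|b_j|\le(2/\sqrt d)\,a_j$.
- The other three ports have distribution $\mu$. Take $a_j=\frac78u_0+\frac18u$ and $b_j=\frac78(\Gamma-u_0)$. Then $|b_j|\le7d\,a_j$.

In both cases $a_j$ is positive and depends only on $x$, while $\sum_zb_j(x,z)=0$ for every $x$. Including the key noise, the function that must be nonnegative is
$$
\mathbb E_\theta\prod_j\Big[a_j(x_j)+b_j\big(x_j,z_j+\theta(\lambda_j)\big)\Big].\tag{D3}
$$

Expand the product according to the set $J$ of ports that contribute $b_j$. The empty set gives $\prod_ja_j(x_j)$. The terms with $1\le|J|\le9$ vanish, because the key values on $J$ are independent and uniform. Every remaining $J$ contains at least seven unspared link ports.

Relative to $\prod_ja_j(x_j)$, the remaining terms therefore have total absolute value at most
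$$
(1+7d)^3\sum_{j\ge7}\Big(\frac{2\Delta}{\sqrt d}\Big)^j\le\frac{2^{17}\Delta^7}{\sqrt d}<1
$$
for large $\ell$. Hence (D3) is positive, and $\mathcal N^{(1)}$ is PPT.

Thus $\mathsf Q(\mathcal N^{(1)})=0$, and Proposition 1 gives $\mathsf F_{\rm Q}(\mathcal N)\le0$. Equality is attained by a maximally mixed input with a trivial reference system. This completes the proof of Theorem 4. ∎
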